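# On the equivalence of nonconvex optimal control problems and their relaxations on the half-line under rough linear perturbations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A nonconvex optimal control problem may have no optimal solution, because minimizing controls oscillate faster and faster. Relaxation adds the limits of these oscillations. Dikariev and Pickenhain [8] compare three relaxations on unbounded time domains: Γ-regularization [11], Young measures [12] and convex combinations [3]. They give conditions under which existence of an optimal solution passes from one relaxation to another. In general it does not pass to the original problem.

We ask how little has to be changed so that it does. We add to the objective an arbitrarily small linear term $\int\langle w,\dot x\rangle\,dt$. This term commutes with relaxation and adds no convexity. The answer depends on the Hölder regularity of $w$, the discount rate $\rho$, and the rate $\Lambda$ at which trajectories can separate. We assume that the data are of class $C^{1,1}$ in the state and coercive in the control, see (A1)–(A4) below, and prove the following.

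- Let $w$ be drawn from a distribution that is rough of order $H<2\min\{1,\rho/\Lambda\}$. Then almost surely, **for all initial states at once**, the original problem has an optimal solution and is equivalent to all three relaxations (Theorem 4.3). Such $w$ exist in every Hölder class $C^s$ with $s<H$. For a fixed compact control set, one and the same $w$ serves all $C^\infty$ data satisfying the assumptions.
- The bound $2\min\{1,\rho/\Lambda\}$ on the regularity is optimal for $\rho\le\Lambda/2$ and for $\rho\ge\Lambda$ (Section 5). We do not decide its optimality for $\Lambda/2<\rho<\Lambda$.
- For an exponentially damped Brownian motion $w$, the exact condition is **$\rho>\Lambda/4$** (Corollary 5.3). If $\rho>3\Lambda/4$, it suffices to perturb the integrand by a term that is linear in the state alone, with a damped Brownian coefficient.

The function $w$ is drawn once and is then known. All control problems below are deterministic.

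Classical existence theorems without convexity rely on special structure, such as linearity or concavity in the state [17, 4]. For general problems, existence is known to be generic in the sense of Baire, with respect to linear functionals [10] or to the whole integrand [19]. Bressan [2] obtains extremal solutions of differential inclusions by maximizing along a generic continuous direction, and Colombo and Goncharov [7] use a Brownian direction. The idea that a rough linear term selects extreme velocities is due to these works. To our knowledge, the critical regularity and its dependence on the discount rate have not been determined before.

The proof compares two estimates for the set of almost optimal trajectories. If an optimal generalized control oscillates, this set is wide. The main step here is a construction that cancels the second-order (Lie bracket) error of an oscillation, without any regularity in time. On the other hand, the set is almost surely thin. For this we adapt the resampling argument of Ding, Eldan and Zhai [9, Lemma 2.3].

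**Definition 1.1** ([8]) Two minimization problems are **equivalent** if the admissible set of each can be mapped into that of the other without increasing the objective.

Equivalent problems have the same infimum, and either both attain it or neither does.

Throughout, $\Omega=(0,\infty)$, and we fix
$$1<p<\infty,\qquad \Lambda,\rho>0,\qquad \nu(t)=e^{-bt}\ \text{ with } b>p\Lambda,\qquad \kappa>\max\{b/p,\rho\}.$$
A **perturbation** is a continuous function $w:[0,\infty)\to\mathbb R^n$ with $\sup_te^{\kappa t}|w(t)|<\infty$. The problem under study is
$$
\begin{aligned}
J(x,u)&=\int_\Omega \big[r(t,x(t),u(t))+\langle w(t),\dot x(t)\rangle\big]dt\to\text{Min},\\
\dot x(t)&=f(t,x(t),u(t))\ \text{ a.e. on }\Omega,\quad x(0)=x_0,\\
x&\in W^{1,n}_p(\Omega,\nu),\quad u:\Omega\to U\text{ measurable}.
\end{aligned}\tag{P}
$$
Here $U\subseteq\mathbb R^m$ is closed and nonempty, and the norm of the state space is given by $\|x\|^p=\int_\Omega(|x|^p+|\dot x|^p)\nu\,dt$. The following conditions are required for almost all $t$ and all values of the other arguments.

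**(A1)** $f$ and $r$ are Carathéodory functions, differentiable in the state variable $\xi$. On bounded sets of $(t,\xi)$, the derivatives $f_\xi,r_\xi$ are Lipschitz in $\xi$, uniformly in $t$ and $v\in U$.

**(A2)** $f_\xi$ is bounded. For every measurable $A(t)\in\overline{\mathrm{co}}\{f_\xi(t,\xi,v)\mid\xi\in\mathbb R^n,v\in U\}$, the solutions of $\dot z=Az$ satisfy $|z(t)|\le Ce^{\Lambda(t-s)}|z(s)|$ for $t\ge s$. This holds, for instance, if $|f_\xi|\le\Lambda$.

**(A3)** $|r(t,\xi,v)-r(t,\xi',v)|\le Ce^{-\rho t}\min\{1,|\xi-\xi'|\}+C\nu(t)(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'|$.

**(A4)** $r(t,\xi,v)\ge c\,\nu(t)|f(t,0,v)|^p-a_0(t)$ with $c>0$ and $a_0\in L_1(\Omega)$. Moreover, $r(t,0,v)\to\infty$ as $|v|\to\infty$ in $U$, and $r(\cdot,0,u_0(\cdot))\in L_1(\Omega)$ for some control $u_0$.

## 2. Preliminaries

Let $g(t,\xi,\eta)=\inf\{r(t,\xi,v)\mid v\in U,\ f(t,\xi,v)=\eta\}$, and let $g^{**}$ be its Γ-regularization in $\eta$. A **generalized control** is a measurable family $\mu=\{\mu_t\}$ of probability measures on $U$. The unit simplex of $\mathbb R^{n+1}$ is denoted by $E^n$. The three relaxations of (P) are
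$$\int_\Omega\big[g^{**}(t,x,\dot x)+\langle w,\dot x\rangle\big]dt\to\text{Min},\tag{PRG}$$
$$\int_\Omega\Big[\sum_{i=1}^{n+1}\lambda_ir(t,x,u_i)+\langle w,\dot x\rangle\Big]dt\to\text{Min},\qquad\dot x=\sum_{i=1}^{n+1}\lambda_if(t,x,u_i),\tag{PRC}$$
$$\int_\Omega\big[\langle\mu_t,r(t,x,\cdot)\rangle+\langle w,\dot x\rangle\big]dt\to\text{Min},\qquad\dot x=\langle\mu_t,f(t,x,\cdot)\rangle.\tag{PRY}$$
The functions $\lambda:\Omega\to E^n$ and $u_i:\Omega\to U$ are measurable. In all four problems, admissibility includes $x\in W_p^{1,n}(\Omega,\nu)$, $x(0)=x_0$ and finiteness of the objective.

The first two lemmas are standard. The first is the equivalence studied in [8], which we verify under our growth condition.

**Lemma 2.1** *The problems (PRG), (PRC) and (PRY) are equivalent, by mappings that leave $x$ unchanged.*

**Proof** Fix $(t,\xi)$. Let $Q$ be the set of all $(\eta,a)$ such that
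$$\eta=\sum\lambda_if(t,\xi,v_i),\qquad a\ge\sum\lambda_ir(t,\xi,v_i)$$
for some $\lambda\in E^n$ and $v_i\in U$. A longer convex combination can be reduced to $n+1$ terms without changing $\eta$ or increasing the cost, by taking a basic solution of a linear program. Hence $Q$ is convex.

To see that $Q$ is closed, take a convergent sequence in $Q$ whose weights converge. If $\lambda_i$ has a positive limit, then $v_i$ is bounded by (A3) and (A4), and we pass to a limit point. If $\lambda_i\to0$, then $\lambda_i|f(t,\xi,v_i)|^p$ is bounded. Thus $\lambda_if(t,\xi,v_i)\to0$, while $\liminf\lambda_ir(t,\xi,v_i)\ge0$.

It follows that $Q$ is the epigraph of $g^{**}(t,\xi,\cdot)$. Measurable selection of minimizers [18] now maps (PRG) to (PRC). The formula $\mu_t=\sum\lambda_i(t)\delta_{u_i(t)}$ maps (PRC) to (PRY), and Jensen's inequality maps (PRY) to (PRG). □

We use the compactness theorem for Young measures [1] in the following form. Let $x_j\to x$ uniformly on $[0,T]$, and let $\int_0^T\langle\mu^j_t,\Psi(t,\cdot)\rangle dt$ be bounded for a Carathéodory function $\Psi\ge0$ with compact sublevel sets in $v$. Then there are a subsequence and a generalized control $\mu$ with
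$$\liminf_j\int_0^T\langle\mu_t^j,G(t,x_j,\cdot)\rangle dt\ge\int_0^T\langle\mu_t,G(t,x,\cdot)\rangle dt\tag{2.1}$$
for every Carathéodory function $G$ whose negative parts are uniformly integrable along the sequence.

**Lemma 2.2** *The problem (PRY) has an optimal solution. The norms of the optimal trajectories are bounded when $x_0$ ranges over a bounded set.*

**Proof** Put $N(\mu)^p=\int_\Omega\langle\mu_t,|f(t,0,\cdot)|^p\rangle\nu\,dt$. The state equation has the form $\dot x=Ax+\langle\mu_t,f(t,0,\cdot)\rangle$ with $A$ as in (A2). Since $b>p\Lambda$, variation of constants and Young's convolution inequality give $\|x\|\le C(|x_0|+N(\mu))$.

Since $\kappa>b/p$, the term $\int\langle w,\dot x\rangle dt$ is a continuous linear functional of $x$. Hence the objective is at least $cN(\mu)^p-C(1+|x_0|+N(\mu))$. By (A3) and (A4), the cost of $u_0$ is finite and locally bounded in $x_0$. This bounds minimizing sequences and optimal trajectories.

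Let $(x_j,\mu^j)$ be a minimizing sequence. We may assume that $x_j\to x$ weakly and locally uniformly. Apply the compactness theorem with $\Psi=r(t,0,v)+a_0(t)$ for $T=1,2,\dots$, and take a diagonal subsequence. The functions $f(t,x_j,v)$ are uniformly integrable on bounded intervals because $p>1$. So (2.1) gives $\dot x=\langle\mu_t,f(t,x,\cdot)\rangle$. With $G=r+a_0$ it shows that $(x,\mu)$ is optimal. □

**Definition 2.3** A pair $(x,\mu)$ is **pure** if, for almost all $t$, we have $f(t,x(t),v)=\dot x(t)$ for $\mu_t$-almost all $v$. The relaxation is **exact at $x_0$** if every optimal solution of (PRY) with this initial state is pure.

**Lemma 2.4** *Let the relaxation be exact at $x_0$. Then:*

1. *(P) has an optimal solution and is equivalent to (PRG), (PRC) and (PRY);*
2. *the four problems have the same optimal trajectories;*
3. *every minimizing sequence of (P) has a subsequence whose trajectories converge to an optimal trajectory strongly in $W^{1,n}_1(0,T)$ for every $T$.*

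**Proof** By Lemma 2.1, the three relaxations have the same optimal trajectories. Let $x$ be one of them, and let $(x,\lambda,u)$ be optimal for (PRC). By purity, $f(t,x,u_i)=\dot x$ whenever $\lambda_i>0$. Among these $u_i(t)$, choose the first with the least value of $r$. This is an ordinary control for $x$ whose cost does not exceed the relaxed minimum. Statements 1 and 2 follow.

A minimizing sequence of (P) is now also minimizing for (PRY). Its limit $(x,\mu)$ in the proof of Lemma 2.2 is optimal, and hence pure. Statement 3 follows from (2.1) with $G=-|f(t,\xi,v)-\dot x(t)|$. □

We turn to the perturbations. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi\ne0$. For $T\in\mathbb N$ and $h=2^{-i}$ put
$$\psi_j(t)=\psi(t/h-j),\qquad\zeta_\gamma=\sum_{j=0}^{T/h-1}\gamma_j\psi_j,$$
where the $\gamma_j$ are independent standard Gaussian vectors in $\mathbb R^n$.

**Definition 2.5** A random perturbation $w$ is **rough of order $H$** if for every $T\in\mathbb N$ there is $c>0$ with the following property. For every $h=2^{-i}$, the restriction of $w$ to $[0,T]$ has the law of $\tilde w+ch^H\zeta_\gamma$, where $\tilde w$ is a continuous process independent of $\gamma$.

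This property is preserved under multiplication by $\varepsilon>0$ and under addition of a fixed perturbation. For $0<s\le2$, let $C^s_\kappa$ be the space of those $w$ for which $e^{\kappa t}w$ has finite Hölder norm of order $s$ on $[0,\infty)$. The orders $1$ and $2$ stand for $C^{0,1}$ and $C^{1,1}$.

**Lemma 2.6** *Let $\kappa'>\kappa$, and let $B$ be a Brownian motion in $\mathbb R^n$.*

1. *For $0<H<2$ there is a perturbation that is rough of order $H$ and almost surely lies in $C^s_\kappa$ for all $s<H$.*
2. *The perturbation $e^{-\kappa't}B(t)$ is rough of order $1/2$.*
3. *The perturbation $\int_t^\infty e^{-\kappa'\tau}B(\tau)d\tau$ is rough of order $3/2$.*

**Proof** For 1, take independent standard Gaussian vectors $\gamma_{ij}$ and put
$$w(t)=e^{-\kappa'\lfloor t\rfloor}\sum_{i,j\ge0}2^{-iH}\gamma_{ij}\psi(2^it-j).$$
Level $i$ supplies the required summand, because a Gaussian variable splits off an independent Gaussian summand of any smaller variance. Almost surely, the vectors $\gamma_{ij}$ of level $i$ belonging to $[k,k+1]$ are $O(\sqrt{1+i+k})$. So the series converges in $C^s_\kappa$ for $s<H$.

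In cases 2 and 3, adding $\beta_j=e^{\kappa't}\psi_j$, respectively $\beta_j=-e^{\kappa't}\dot\psi_j$, to a component of $B$ adds $\psi_j$ to that component of $w$. The functions $\dot\beta_j$ are orthogonal in $L_2$. Hence
$$B=\tilde B+\sum_j\gamma_j\beta_j/\|\dot\beta_j\|_2$$
with $\tilde B$ independent of the standard Gaussian vectors $\gamma_j$. It remains to note that $\|\dot\beta_j\|_2\le C_Th^{-1/2}$ in case 2, and $\|\dot\beta_j\|_2\le C_Th^{-3/2}$ in case 3. □

In case 3, integration by parts turns $\int\langle w,\dot x\rangle dt$ into $\int e^{-\kappa't}\langle B(t),x(t)\rangle dt$ plus a constant.

## 3. Purity of calm processes on bounded intervals

Fix $T\in\mathbb N$. In this section $h$ runs through the numbers $2^{-i}$, and (A1)–(A4) are replaced by a weaker condition.

**(M)** $f$ and $r$ are Carathéodory functions, differentiable in $\xi$. For every $R\in\mathbb N$, a measurable function $k_R(t,v)\ge1$ bounds $|f|^p$, $|r|$, $|f_\xi|$, $|r_\xi|$ and the Lipschitz constants of $f_\xi,r_\xi$ on the ball $|\xi|\le R$.

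A **process** is a pair $(x,\mu)$ that solves the state equation of (PRY) on $[0,T]$ and satisfies $\int_0^T\langle\mu_t,(|f|^p+|r|)(t,x,\cdot)\rangle dt<\infty$. Its cost on $[0,T]$, including the perturbation, is denoted by $J_T(x,\mu)$. It is **regular** if $\int_0^T\langle\mu_t,k_R(t,\cdot)\rangle dt<\infty$ for all $R$.

We need a Hölder version of Clarke's calmness [6].

**Definition 3.1** Let $0<\alpha\le1$. A process $(x,\mu)$ is **$\alpha$-calm** if there are $K_0>0$ and $\delta_0\in(0,1]$ such that
$$J_T(y,\mu')\ge J_T(x,\mu)-K_0|y(T)-x(T)|^\alpha$$
for all processes $(y,\mu')$ with $y(0)=x(0)$ and $\|y-x\|_\infty\le\delta_0$.

The **width** of a bounded nonempty set $S\subset L_1((0,T),\mathbb R^n)$ at scale $h$ is
$$\omega_h(S)=\mathbb E_\gamma\sup_{\eta\in S}\int_0^T\langle\zeta_\gamma,\eta\rangle dt.$$
It is invariant under translations of $S$. If every element of $S$ is moved by $O(h)$ in $L_1$, the width changes by $O(h\,\mathbb E\max_j|\gamma_j|)=o(1)$.

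An oscillation of the control at scale $h$ moves the state by $O(h)$. Its iterated integrals are in general also of order $h$. The next lemma reduces them to order $h^2$ and keeps a fixed fraction of a prescribed linear functional.

**Lemma 3.2** *Let $N+1$ be a power of two, $q\in L_\infty((0,T),\mathbb R^N)$, $\vartheta\in L_1(0,T)$ and $\delta>0$. Let $\varphi_0$ be measurable with $|\varphi_0|\le1$. Suppose that $Y_0(t)=\int_0^t\varphi_0q\,d\tau$ satisfies $|Y_0|\le\delta$ and $Y_0(T)=0$. Then there is a measurable $\varphi$ with $|\varphi|\le1$ such that $Y(t)=\int_0^t\varphi q\,d\tau$ satisfies*
$$Y(T)=0,\qquad|Y|\le C_N\delta,\qquad\Big|\int_0^T\dot YY^\top dt\Big|\le C_N\delta^2,\tag{3.1}$$
*and $\int_0^T\varphi\vartheta\,dt=\frac1{N+1}\int_0^T\varphi_0\vartheta\,dt$. The constant $C_N$ depends only on $N$.*

**Proof** Consider the initial value problem for an $N\times N$ matrix
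$$\dot Z=q\Phi^\top,\qquad\Phi=-\varphi_0Z^{-1}Y_0,\qquad Z(0)=2\delta I.$$
As long as $Z$ is invertible,
$$\tfrac d{dt}ZZ^\top=-\varphi_0(qY_0^\top+Y_0q^\top)=-\tfrac d{dt}Y_0Y_0^\top.$$
Thus $ZZ^\top=4\delta^2I-Y_0Y_0^\top$ lies between $3\delta^2I$ and $4\delta^2I$. The solution therefore exists on $[0,T]$, and $|\Phi|\le1$.

Let $Y_1,\dots,Y_N$ be the columns of $Z$, and $\varphi_1,\dots,\varphi_N$ the entries of $\Phi$. Then $\dot Y_k=\varphi_kq$ and $|Y_k|\le2\delta$. By the definition of $\Phi$,
$$\sum_{k=0}^N\dot Y_kY_k^\top=q\,(\varphi_0Y_0+Z\Phi)^\top=0.\tag{3.2}$$

We now distribute the time among these $N+1$ oscillations. By the Hobby–Rice theorem [13], any $M$ integrable real functions on an interval can be halved simultaneously, by a partition into two sets with at most $M$ cut points. Apply it repeatedly to all components of $\varphi_kq$, $\varphi_k\vartheta$ and $\dot Y_kY_k^\top$, for $0\le k\le N$. We obtain a partition of $[0,T]$ into $2N+2$ sets $S_k^\pm$, each carrying the fraction $1/(2N+2)$ of each of these integrals. The total number of intervals in the partition is bounded in terms of $N$.

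Put $\varphi=\varphi_0$ on $S_0^+\cup S_0^-$, and $\varphi=\pm\varphi_k$ on $S_k^\pm$ for $k\ge1$. In the integrals of $\varphi q$ and $\varphi\vartheta$, the terms with $k\ge1$ cancel. This gives $Y(T)=0$ and the formula for $\int\varphi\vartheta\,dt$.

On each interval $I$ of the partition, $Y$ differs from the corresponding $\pm Y_k$ by a constant. Summing increments shows that $Y$ and these constants are $O(\delta)$. Consequently
$$\int_I\dot YY^\top dt=\int_I\dot Y_kY_k^\top dt+O(\delta^2).$$
The main terms add up to $\frac1{N+1}\sum_k\int_0^T\dot Y_kY_k^\top dt$, which vanishes by (3.2). □

**Lemma 3.3** *Let $w$ be continuous, and let $(x,\mu)$ be a regular process that is not pure. Then there are $c,C>0$ with the following property. For every small $h$ there is a set of processes $(y,\mu')$ with*
$$y(0)=x(0),\qquad\mu'_t\le2\mu_t,\qquad\|y-x\|_\infty\le Ch,$$
$$|y(T)-x(T)|+|J_T(y,\mu')-J_T(x,\mu)|\le Ch^2,$$
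*whose velocities $\dot y$ form a set of width at least $c$ at scale $h$.*

**Proof** *Step 1: a two-sided variation.* Multiply $f$ and $r$ by a smooth cutoff in $\xi$ that equals $1$ near the range of $x$. This does not affect trajectories that are $O(h)$-close to $x$. Adjoin the cost as a further state. The extended dynamics is $\hat f=(f,r+\langle w,f\rangle)$, and we write $\hat x$ for the extended trajectory. By regularity, the $\mu_t$-means of the bounds for $\hat f$, $\hat f_\xi$ and the Lipschitz constant of $\hat f_\xi$ are dominated by some $k\in L_1(0,T)$.

Since the process is not pure, some component $f_\iota(t,x(t),\cdot)$ is not $\mu_t$-almost everywhere constant, for all $t$ in a set $E$ of positive measure. We shrink $E$ so that $k$ is bounded on it. Put
$$U_t=\{v\mid f_\iota(t,x(t),v)>\dot x_\iota(t)\},\qquad d(t,v)=1_E(t)\big(1_{U_t}(v)-\mu_t(U_t)\big).$$
For every measurable $\varphi$ with $|\varphi|\le1$, the measures $\mu_t^\varphi=(1+\varphi(t)d(t,\cdot))\mu_t$ form a generalized control, and $\mu^\varphi_t\le2\mu_t$.

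Define, with all functions evaluated along $\hat x$,
$$\hat e=\langle\mu_t,d\,\hat f\rangle,\qquad D=\langle\mu_t,d\,\hat f_\xi\rangle,\qquad A=\langle\mu_t,\hat f_\xi\rangle.$$
The functions $\hat e$ and $D$ are bounded. Let $e$ consist of the first $n$ components of $\hat e$. Then $e_\iota=\langle\mu_t,(f_\iota-\dot x_\iota)_+\rangle>0$ on $E$, and $e=0$ outside $E$.

Let $\dot X=AX$ with $X(0)=I$, and put $a=X^{-1}\hat e$ and $P=X^{-1}DX$. Collect the entries of $a$ and $P$ in a vector $q(t)\in\mathbb R^N$, adding zeros so that $N+1$ is a power of two.

*Step 2: the error at the endpoint.* Suppose that $\varphi$ satisfies (3.1) with $\delta=(N+1)\|q\|_\infty h$. Write $Y_a$ and $Y_P$ for the corresponding parts of $Y$. Let $\hat y$ be the trajectory of $\mu^\varphi$ starting at $\hat x(0)$, and put $z=X^{-1}(\hat y-\hat x)$. Then
$$|\dot z-\varphi a|\le Ck|z|,\qquad|\dot z-\varphi a-\varphi Pz|\le Ck|z|^2.$$
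The first inequality and Gronwall's lemma give $|z|\le Ch$. It follows that
$$\|y-x\|_\infty\le Ch,\qquad\|\dot y-\dot x-\varphi e\|_1\le Ch.\tag{3.3}$$
The function $z_1=z-Y_a$ satisfies $\|\dot z_1\|_1\le Ch$. Since $Y_P$ vanishes at $0$ and at $T$, integration by parts yields
$$\int_0^T\varphi Pz_1\,dt=-\int_0^TY_P\dot z_1\,dt=O(h^2).$$
The second inequality and (3.1) now give
$$z(T)=Y_a(T)+\int_0^T\dot Y_PY_a\,dt+O(h^2)=O(h^2).$$
This is the required estimate for the endpoint and the cost. Let $S$ be the set of all velocities $\dot y$ obtained in this way.

*Step 3: the width.* Let $I_j=[jh,(j+1)h)$ and $m_j=\int\psi_je\,dt\in\mathbb R^n$, so that $|m_j|\le Ch$. The periodic functions $\sum_j\psi_j$ converge weakly-$*$ to the constant $\int\psi$. Hence the $\iota$-th component of $\sum_jm_j$ tends to $\int\psi\cdot\int e_\iota>0$. For some $c_1>0$ and all small $h$, at least $c_1/h$ indices therefore satisfy $|m_j|\ge c_1h$.

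List these indices in increasing order and divide them into consecutive groups of $N+1$, discarding a remainder. For each group $\mathcal G$, linear dependence provides numbers $\theta_j$ with
$$\max_{j\in\mathcal G}|\theta_j|=1,\qquad\sum_{j\in\mathcal G}\theta_j\int_{I_j}q\,dt=0.$$
For any choice of signs, $\varphi_0=\sum_{\mathcal G}\pm\sum_{j\in\mathcal G}\theta_j1_{I_j}$ satisfies the hypotheses of Lemma 3.2 with the above $\delta$. Given $\gamma$, put $\vartheta=\langle\zeta_\gamma,e\rangle$ and choose the signs so that
$$\int_0^T\varphi_0\vartheta\,dt=\sum_{\mathcal G}\Big|\sum_{j\in\mathcal G}\theta_j\langle\gamma_j,m_j\rangle\Big|.$$
Each summand has expectation at least $\sqrt{2/\pi}\,c_1h$, and the number of groups is at least $c_1/((N+1)h)-1$. Lemma 3.2 and (3.3) thus give $\omega_h(S)\ge c>0$ for all small $h$. □

For a bounded nonempty set $\mathcal A\subset L_p((0,T),\mathbb R^n)\times\mathbb R$, put
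$$m_{\mathcal A}(w)=\inf_{(\eta,a)\in\mathcal A}\Big(a+\int_0^T\langle w,\eta\rangle dt\Big).$$
Let $S_{\mathcal A}(w,\varepsilon)$ be the set of first components of the $\varepsilon$-minimizers.

**Lemma 3.4** *Let $w$ be rough of order $H$, and let $1/p+1/p'=1$. For each $h$ let $\mathfrak A_h$ be a finite, nonrandom family of nonempty subsets of a fixed ball of $L_p\times\mathbb R$, with $\log|\mathfrak A_h|=o(h^{-1/p'})$. Then almost surely, for every positive sequence $\varepsilon_h=o(h^H)$,*
$$\max_{\mathcal A\in\mathfrak A_h}\omega_h\big(S_{\mathcal A}(w,\varepsilon_h)\big)\to0\qquad(h\to0).$$

**Proof** Let $\sigma=ch^H$ with $c$ from Definition 2.5, and fix $\theta\in(0,1)$. With an independent copy $\gamma'$ of $\gamma$, define the continuous function
$$\Delta_{\mathcal A}(w)=\sigma^{-1}\big[m_{\mathcal A}(w)-\mathbb E_{\gamma'}m_{\mathcal A}(w-\theta\sigma\zeta_{\gamma'})\big].$$
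Testing the second infimum with the $\varepsilon$-minimizers of the first gives
$$\theta\,\omega_h(S_{\mathcal A}(w,\varepsilon))\le\Delta_{\mathcal A}(w)+\varepsilon/\sigma.\tag{3.4}$$

To estimate the distribution of $\Delta_{\mathcal A}(w)$, write $w=\tilde w+\sigma\zeta_\gamma$ and condition on $\tilde w$. With $F(\gamma)=-\sigma^{-1}m_{\mathcal A}(\tilde w+\sigma\zeta_\gamma)$ we have
$$\Delta_{\mathcal A}=\mathbb E_{\gamma'}F(\gamma-\theta\gamma')-F(\gamma).$$
The vector $\gamma-\theta\gamma'$ has the law of $\sqrt{1+\theta^2}\,\gamma$. Hence
$$\mathbb E_\gamma\Delta_{\mathcal A}=\mathbb E_\gamma\big[F(\sqrt{1+\theta^2}\,\gamma)-F(\gamma)\big]\le\theta^2\sup_{\mathcal A}\|\eta\|_p\;\mathbb E\|\zeta_\gamma\|_{p'}\le C_0\theta^2.$$
The constant $C_0$ is independent of $h$, $\theta$, $\mathcal A$ and $\tilde w$, since the $\psi_j$ have disjoint supports.

The square of the Euclidean Lipschitz constant of $F$ is at most
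$$\sup_{\mathcal A}\sum_j\Big|\int\psi_j\eta\,dt\Big|^2\le\sup_{\mathcal A}h^{1/p'}\|\eta\|_p\|\eta\|_1\le Ch^{1/p'}.$$
The Lipschitz constant of $\Delta_{\mathcal A}$ as a function of $\gamma$ is at most twice that of $F$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/(2L^2)}$, see [16]. Therefore
$$\mathbb P\big(\Delta_{\mathcal A}(w)>(C_0+1)\theta^2\big)\le\exp(-c'\theta^4h^{-1/p'}).$$

These probabilities are summable over $\mathcal A\in\mathfrak A_h$ and $h=2^{-i}$. By the Borel–Cantelli lemma and (3.4), the upper limit of the maximal width is almost surely at most $(C_0+1)\theta$, for all sequences $\varepsilon_h=o(h^H)$. Now let $\theta\to0$ along a sequence. □

**Theorem 3.5** *Assume (M), and let $w$ be rough of order $H\in(0,2)$. Then almost surely every regular process that is $\alpha$-calm for some $\alpha>H/2$ is pure. If $U$ is compact, the exceptional null set can be chosen to be the same for all data $f,r$ that are restrictions of $C^\infty$ functions on $\mathbb R^{1+n+m}$.*

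**Proof** *Step 1: countably many auxiliary families.* Fix integers $R,K,K'\ge2$, rational numbers $\delta>0$ and $\alpha\in(H/2,1]$, and a function $z$ from a countable dense subset of $C([0,T],\mathbb R^n)$. Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ on $|\xi|\le R-1$ and supported in $|\xi|<R$. Put
$$\mathcal M=\Big\{\mu\ \Big|\ \int_0^T\langle\mu_t,k_R\rangle dt\le K\Big\},$$
and discard the choices for which $\mathcal M$ is empty.

For $\pi=(\xi_0,\xi_1)$ with $|\xi_0|,|\xi_1|\le R$ and for $\mu\in\mathcal M$, let $y$ solve
$$\dot y=\chi(y)\langle\mu_t,f(t,y,\cdot)\rangle,\qquad y(0)=\xi_0,$$
and put
$$a=\int_0^T\chi(y)\langle\mu_t,r(t,y,\cdot)\rangle dt+K'|y(T)-\xi_1|^\alpha+K'\big(\|y-z\|_\infty-\delta\big)_+.$$
Let $\mathcal A_\pi$ be the set of the pairs $(\dot y,a)$ for $\mu\in\mathcal M$. These sets lie in a fixed ball of $L_p\times\mathbb R$. Gronwall's lemma shows that, uniformly in $\mu\in\mathcal M$,
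$$\text{a change of }\pi\text{ by at most }h^2\text{ changes }\dot y\text{ by }O(h^2)\text{ in }L_1\text{ and }a\text{ by }O(h^{2\alpha}).\tag{3.5}$$

Let $\mathfrak A_h$ consist of the sets $\mathcal A_\pi$ with $\pi$ in an $h^2$-net of cardinality $O(h^{-4n})$. Lemma 3.4 applies. We fix a sample $w$ for which its conclusion holds for all the countably many choices above.

*Step 2: comparison of the widths.* Suppose that $(x,\mu)$ is regular and $\alpha$-calm with $\alpha>H/2$, but not pure. Decreasing $\alpha$, we may take it to be rational. Choose
$$R\ge\|x\|_\infty+2,\qquad K\ge2\int_0^T\langle\mu_t,k_R\rangle dt,\qquad3\delta\le\delta_0,\qquad\|x-z\|_\infty<\delta,$$
and let $\pi=(x(0),x(T))$.

For large $K'$, the control $\mu$ minimizes $a+\int\langle w,\dot y\rangle dt$ over $\mathcal M$. Indeed, if $\|y-z\|_\infty\le2\delta$, then $\chi(y)=1$ and calmness applies. Otherwise the last term of $a$ is at least $K'\delta$, while the two integrals are bounded independently of $K'$.

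The controls of Lemma 3.3 belong to $\mathcal M$. For small $h$ they are $O(h^{2\alpha})$-minimizers for the parameter $\pi$. By (3.5), they remain $O(h^{2\alpha})$-minimizers when $\pi$ is replaced by the nearest point of the net, and the width of their velocities remains at least $c-o(1)$. Since $h^{2\alpha}=o(h^H)$, this contradicts Lemma 3.4.

*Step 3: all smooth data.* Let $U$ be compact, and fix an integer $l>2p'(1+n+m)$. We include $(f,r)$ in the parameter $\pi$. The pair ranges over a ball of integer radius in $C^l(Q)$, where $Q$ is a cube containing $[0,T]\times\{|\xi|\le R\}\times U$. There are countably many such balls.

On each of them $k_R$ can be taken constant, and (3.5) remains valid when the data are compared in the supremum norm. By the theorem of Kolmogorov and Tikhomirov [15], the ball has an $h^2$-net in this norm whose cardinality has logarithm
$$O(h^{-2(1+n+m)/l})=o(h^{-1/p'}).$$
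Steps 1 and 2 now apply unchanged. □

A strong local minimizer of a relaxed problem on $[0,T]$ with free endpoint and locally Lipschitz terminal cost is $1$-calm. For regular minimizers of such problems, every $H<2$ is therefore allowed. The restriction on the discount rate comes from the unbounded time domain.

## 4. Equivalence of the original problem and its relaxations

We return to the assumptions (A1)–(A4). They imply (M) on every interval $[0,T]$, with
$$k_R=C_{R,T}\big(1+|f(t,0,v)|^p+|r(t,0,v)|\big).$$
Every admissible solution of (PRY) is then regular on $[0,T]$. Let $V(x_0)$ denote the optimal value of (PRY).

**Lemma 4.1** *Let $0<\alpha<\min\{1,\rho/\Lambda\}$. Every optimal solution of (PRY) is $\alpha$-calm on every interval $[0,T]$, and $V$ is locally $\alpha$-Hölder continuous.*

**Proof** Let $(x,\mu)$ be admissible and $\tau\ge0$. Let $y$ be a trajectory of the same generalized control on $[\tau,\infty)$, with $\delta=|y(\tau)-x(\tau)|\le1$. By (A2),
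$$|y-x|+|\dot y-\dot x|\le Ce^{\Lambda t}\delta.$$
We use (A3) and the inequality $\min\{1,s\}\le s^\alpha$. The costs of the two trajectories on $(\tau,\infty)$ differ by at most
$$C\delta^\alpha\int_\Omega e^{(\alpha\Lambda-\rho)t}dt+C\delta\int_\Omega(|x|+e^{\Lambda t})^{p-1}e^{\Lambda t}\nu\,dt+C\delta\int_\Omega|w|e^{\Lambda t}dt\le K_0\delta^\alpha.$$
The second integral is bounded in terms of $\|x\|$ by Hölder's inequality, because $b>p\Lambda$.

Taking $\tau=0$ and using the bound in Lemma 2.2, we obtain the Hölder continuity of $V$. To obtain calmness, let $(x,\mu)$ be optimal. Extend any competing process on $[0,T]$ by the control $\mu$ on $(T,\infty)$, and apply the estimate with $\tau=T$. □

**Lemma 4.2** *There is a dense set of initial states for which every optimal solution of (PRY) is $1$-calm on every interval $[0,T]$.*

**Proof** Take any closed ball, with center $\bar\xi$, and minimize the continuous function $V+K|\cdot-\bar\xi|$ on it. For large $K$, a minimizer $x_0$ lies in the interior. Thus $V(\xi)\ge V(x_0)-K|\xi-x_0|$ near $x_0$, and points with this property are dense.

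Let $(x,\mu)$ be optimal for such an $x_0$. Let $(y,\mu')$ be a nearby process on $[0,T]$ with $y(0)=x_0$, and put $\delta=|y(T)-x(T)|$. Solve the state equation for $\mu'$ backwards from $x(T)$. The solution $\tilde y$ satisfies
$$|\tilde y(0)-x_0|\le C\delta,\qquad|J_T(\tilde y,\mu')-J_T(y,\mu')|\le C\delta,$$
uniformly in $\mu'$. Extending it by $(x,\mu)$ gives
$$J_T(\tilde y,\mu')-J_T(x,\mu)\ge V(\tilde y(0))-V(x_0)\ge-KC\delta.\qquad\square$$

**Theorem 4.3** *Assume (A1)–(A4), and let $w$ be rough of order $H\in(0,2)$. Then the following statements hold almost surely.*

1. *If $\rho>H\Lambda/2$, the relaxation is exact at every $x_0\in\mathbb R^n$. In particular, for every $x_0$ the problem (P) has an optimal solution, the problems (P), (PRG), (PRC) and (PRY) are equivalent, and the other conclusions of Lemma 2.4 hold.*
2. *For arbitrary $\rho>0$, the same is true for a dense set of initial states.*

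*If $U$ is compact, the exceptional null set can be chosen to be the same for all $C^\infty$ data that satisfy (A1)–(A4).*

**Proof** Take $w$ outside the null sets of Theorem 3.5 for $T=1,2,\dots$. In case 1, choose $\alpha$ with $H/2<\alpha<\min\{1,\rho/\Lambda\}$. By Lemma 4.1 and Theorem 3.5, every optimal solution of (PRY), whatever its initial state, is pure on every interval $[0,T]$. In case 2, use Lemma 4.2 with $\alpha=1$. The last assertion follows from the last assertion of Theorem 3.5. □

**Corollary 4.4** *Assume (A1)–(A4), and let $0<s<2\min\{1,\rho/\Lambda\}$. The perturbations for which the relaxation is exact at every initial state are dense in $C^s_\kappa$.*

**Proof** Choose $H$ with $s<H<2\min\{1,\rho/\Lambda\}$, and take $w$ from Lemma 2.6.1. For any $w_0\in C_\kappa^s$, Theorem 4.3 applies to $w_0+w/j$ for all $j\in\mathbb N$. □

## 5. Examples

Both examples are autonomous apart from the discount factor. They have analytic data and $U=\{-1,1\}$. We write $\ell(\xi)=\xi^2/(1+\xi^2)$.

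The first is an unstable version of the system used by Ingalls, Sontag and Wang [14] as a counterexample to infinite-time approximation with a fixed initial state:
$$
\begin{aligned}
J(x,u)&=\int_0^\infty\big[e^{-\rho t}\ell(x_1)+\langle w,\dot x\rangle\big]dt\to\text{Min},\\
\dot x_1&=\Lambda x_1+\ell(x_2),\quad\dot x_2=u\in\{-1,1\},\quad x(0)=0.
\end{aligned}\tag{PEX1}
$$
The matrices $f_\xi$ are bounded and upper triangular with diagonal $(\Lambda,0)$, so (A2) holds. The other assumptions are immediate.

For $0<s\le1$ put
$$[w]_s=\sup_te^{\kappa t}|w(t)|+\sup_{0<h\le1}h^{-s}\Big(\int_0^\infty e^{\kappa t}|w(t+h)-w(t)|^2dt\Big)^{1/2}.$$
This quantity is at most a constant times the norm of $C^s_\kappa$.

**Proposition 5.1** *Let $0<s\le1$ and $\rho\le s\Lambda/2$. There is $\varepsilon_0>0$ such that (PEX1) has no optimal solution whenever $[w]_s\le\varepsilon_0$. It is then equivalent to none of its relaxations.*

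**Proof** For an admissible solution put $\beta=\int_0^\infty e^{-\Lambda t}\ell(x_2)dt$. Since $|\dot x_2|=1$, we have $0<\beta\le1/\Lambda$. Solving the first equation gives
$$\max\{0,\ e^{\Lambda t}\beta-1/\Lambda\}\le x_1(t)\le e^{\Lambda t}\beta.$$
Thus $x_1(t)\ge1/\Lambda$ for $t\ge\Lambda^{-1}\log(2/(\Lambda\beta))$, and
$$\int_0^\infty e^{-\rho t}\ell(x_1)dt\ge c\beta^{\rho/\Lambda}.\tag{5.1}$$

Since $\kappa>\Lambda$, we have $|\int w_1\dot x_1dt|\le C[w]_s\beta$. For the second component put $\bar w(t)=h^{-1}\int_t^{t+h}w_2\,d\tau$, with $0<h\le1$. From $|x_2|\le t$ we get $x_2^2\le(1+t^2)\ell(x_2)$, and hence $\int e^{-\kappa t}x_2^2dt\le C\beta$. Integration by parts and the Cauchy–Schwarz inequality give
$$\Big|\int w_2\dot x_2dt\Big|\le\int|w_2-\bar w|dt+\int|\dot{\bar w}||x_2|dt\le C[w]_s\big(h^s+h^{s-1}\beta^{1/2}\big).$$
With $h=(\Lambda\beta)^{1/2}$ we obtain
$$\Big|\int\langle w,\dot x\rangle dt\Big|\le C[w]_s\beta^{s/2}\le C'[w]_s\beta^{\rho/\Lambda}.\tag{5.2}$$
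By (5.1) and (5.2), every admissible solution has positive cost if $[w]_s$ is small.

On the other hand, rapid switching makes $\|x_2\|_\infty$, and hence $\beta$, arbitrarily small. The cost then tends to $0$ by dominated convergence and (5.2). So the infimum is $0$ and is not attained. The relaxations attain their infimum by Lemmas 2.1 and 2.2. □

The second example is the classical one-dimensional tracking problem with two velocities:
$$J(x,u)=\int_0^\infty\big[e^{-\rho t}\ell(x)+w\dot x\big]dt\to\text{Min},\qquad\dot x=u\in\{-1,1\},\quad x(0)=x_0.\tag{PEX2}$$
It satisfies (A1)–(A4) for every $\Lambda>0$.

**Proposition 5.2** *For every $w$ in a neighborhood of $0$ in $C^2_\kappa$, there is an initial state for which (PEX2) has no optimal solution.*

**Proof** Put $q=e^{\rho t}\dot w$, and let $\varepsilon$ be the norm of $w$. Then $|q|+|\dot q|\le C\varepsilon e^{-(\kappa-\rho)t}$, and
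$$J=-w(0)x_0+\int_0^\infty e^{-\rho t}\big(\ell(x)-qx\big)dt.$$
For $|x_0|\le1$, all trajectories lie in the region $|\xi|\le1+t$, where $|q(t)\xi|\le C\varepsilon$. We have $\ell''>0$ on $[-\frac12,\frac12]$, and $\ell\ge\frac15$ outside this interval.

For small $\varepsilon$, the integrand therefore has a unique minimizer $x^*(t)$ in that region. It is the solution near $0$ of $\ell'(x^*)=q$, and $|\dot x^*|\le C\varepsilon<1$. Take $x_0=x^*(0)$. Trajectories with $|\dot x|=1$ approximate $x^*$ uniformly, but none of them equals $x^*$. So the infimum is not attained. □

These propositions show that Corollary 4.4 fails at $s=2\min\{1,\rho/\Lambda\}$ if $\rho\le\Lambda/2$ or $\rho\ge\Lambda$. In these two ranges the critical regularity is thus determined exactly. For $\Lambda/2<\rho<\Lambda$ we know only that it lies between $2\rho/\Lambda$ and $2$.

For Brownian motion the answer is complete, including the case of equality.

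**Corollary 5.3** *Let $w=\varepsilon e^{-\kappa't}B(t)$ with $\kappa'>\kappa$ and $\varepsilon>0$.*

1. *If $\rho>\Lambda/4$, then for every problem satisfying (A1)–(A4) and every $\varepsilon$, almost surely (P) has an optimal solution and is equivalent to its three relaxations for all initial states.*
2. *If $\rho\le\Lambda/4$, then (PEX1) has no optimal solution, with probability tending to $1$ as $\varepsilon\to0$.*

**Proof** Statement 1 follows from Theorem 4.3 and Lemma 2.6.2.

Brownian paths belong almost surely to the Besov space $B^{1/2}_{2,\infty}$ on bounded intervals [5]. Thus the identically distributed variables
$$\sup_{0<h\le1}h^{-1}\int_k^{k+1}|B(t+h)-B(t)|^2dt,\qquad k=0,1,\dots,$$
are almost surely finite. They are squares of Gaussian seminorms, so they have finite mean by Fernique's theorem. Summing them with exponential weights shows that $[e^{-\kappa't}B]_{1/2}<\infty$ almost surely. Statement 2 now follows from Proposition 5.1 with $s=1/2$. □
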